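\documentclass{amsart}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title[Error Bounds for Second Order Calibration]{Error Bounds for Second Order Calibration: A Simple Proof, One Ratio at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical Bayes methods fit a prior to data and report the resulting
posterior means and variances. Muralidharan and Najmi justified this for
Poisson and continuous natural exponential families by bounding the error of
regularized estimates in terms of the error of the fitted marginal density.
Their proof uses a separate argument for each kind of family.

We obtain all four of their bounds from one short lemma about a single ratio.
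The proof needs no intermediate estimator, no gradient bound for cumulant
polynomials and no Cauchy--Schwarz splitting. It also gives a little more: the
density error is measured in $L^2$ instead of $L^4$, and the Poisson bounds
need half as many moments.
\end{abstract}

\maketitle

\section{Introduction}

Consider a large collection of items, each with a parameter $\theta$ drawn from
an unknown prior $G$ and a response $y$ drawn from a known family $f_\theta$. We
fit a prior $\hat G$ to the responses and use it to estimate $\E(\theta\mid y)$
and $\Var(\theta\mid y)$. We cannot compare $\hat G$ with $G$ directly, but we
can check how well it fits the marginal distribution of $y$. We would like to
know that a good fit is enough.

This question arises in \emph{second order calibration}, the method of
\citet{MN}. They group query-ad pairs by a predicted click through rate $t$,
model the clicks as Poisson, and fit a prior within each group. Their
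Theorem~1 bounds the error of the regularized posterior estimates by the error
of the fitted marginal, plus a term that disappears with the regularization. We
give a simpler proof of that theorem. Everything takes place within one group,
so we leave $t$ out of the notation.

What makes the proof simpler? There are two changes.

\subsubsection*{One Lemma for Every Case}
Apart from a term that does not involve the prior, each quantity in the theorem
is a ratio $a/f^m$ or a difference of two such ratios, where $f$ is the marginal
density and $m$ is $1$ or $2$. We put the nonlinear part of the variance formula
into the numerator $a$, which the lemma treats as an arbitrary function. The
only calculus in the lemma is then the slope of $x^{-m}$.

\subsubsection*{A Direct Comparison}
We compare the estimate with its target, without passing through a regularized
version of the target. Where $f$ is below the regularization level, the
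estimator's denominator is larger than the true one, whatever $\hat G$ is. This
can only shrink the ratio toward zero, so it costs at most the ratio itself.
The regularization term then vanishes by dominated convergence.

\subsubsection*{Conditions and Limitations}
The original theorem leaves its integrability conditions implicit in its
constants, and it fails if there are none. We state our conditions, and check
that they hold whenever the original constants are finite. Like the original
theorem, ours does not give rates of convergence.

\medskip
Section~\ref{sec:related} describes earlier work. Section~\ref{sec:method}
defines the estimators and outlines the argument, Section~\ref{sec:theorem}
states the theorem, and Section~\ref{sec:examples} gives examples.
Appendix~\ref{sec:proofs} contains the proofs.

\section{Related work}\label{sec:related}

\subsection{Regularized Empirical Bayes}
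Formulas for posterior moments in terms of the marginal go back to Robbins and
Tweedie \citep{Robbins,Efron}. \citet{Zhang} stabilized the normal formula by
putting a floor under its denominator. \citet{Mur} extended this estimator of
the mean to continuous natural exponential families, and bounded its regret by
the errors in the marginal and its derivative.

\subsection{The Original Proof}
The closest work is Lemmas~1 and~2 of \citet{MN}, the only earlier proof of the
full theorem that we know. Both lemmas insert an intermediate estimator, the
regularized rule for the true prior. The Poisson lemma then applies
Cauchy--Schwarz to three products. The continuous lemma writes a cumulant
polynomial as $H(f',\ldots,f^{(k)})/f^k$, bounds $\nabla H$ over a box, and
applies Cauchy--Schwarz again. That step needs some repair, because for $k=2$
the numerator $ff''-(f')^2$ also involves $f$. The vanishing of the
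regularization term is stated without proof.

We keep their separation of the error of a ratio into a numerator part and a
denominator part. Our other tool, truncating a square integrable function, is
standard.

\subsection{Why not use a Hellinger bound?}
Bounds on regret in terms of the Hellinger distance between marginals are known
for normal means \citep{JZ,CW} and Poisson means \citep{JPW,SW}, and
\citet{KPT} obtain rates for higher posterior moments in these two models. These
results go much further on rates. They rely on the structure of the normal or
Poisson model, though, so they do not cover a general exponential family. We
use none of them.

\section{The Proposed Argument}\label{sec:method}

Let $f=\int f_\theta\,dG$ and $\hat f=\int f_\theta\,d\hat G$ be the true and
fitted marginals, and let $e=\hat f-f$. Write $\norm{h}=(\int h^2f)^{1/2}$, with
a sum in place of the integral for Poisson data, and write $h\in L^2$ when this
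is finite. Points where $f=0$ play no role in the norm.

If $f_\theta$ is $\mathrm{Poisson}(N\theta)$, put $[y]_k=y(y-1)\cdots(y-k+1)$.
Then
\begin{equation}\label{eq:poisson}
N^k\,\E(\theta^k\mid y)=[y]_k+\frac{\Delta}{f},
\qquad \Delta(y)=[y+k]_k\,f(y+k)-[y]_k\,f(y).
\end{equation}
A continuous natural exponential family has densities
$f_\theta(y)=\exp(\theta y-\psi(\theta))f_0(y)$ on an open interval $I$. We take
$f_0$ positive and continuously differentiable there, twice when we consider the
variance. Then
\begin{equation}\label{eq:continuous}
\E(\theta\mid y)=-(\log f_0)'+\frac{f'}{f},
\qquad
\Var(\theta\mid y)=-(\log f_0)''+\frac{f''}{f}-\frac{(f')^2}{f^2}.
\end{equation}

For $\rho>0$, the regularized estimators $\hat\E_\rho$ and $\widehat\Var_\rho$
keep the first term of each formula.\footnote{Equation (3) of \citet{MN} prints
the first term of the variance with the opposite sign. Their argument, like
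ours, only uses that the estimator and its target share this term.} They
replace each ratio $a/f^m$ by $\hat a/(\hat f\vee\rho)^m$, where $\hat a$ is the
same numerator computed from $\hat f$, and $\vee$ denotes the maximum.

\subsection{In a Nutshell}
The argument has three steps:
\begin{enumerate}
\item Cancel the shared first term. What remains is the error in one or two
ratios.
\item Bound the error in a ratio by $\rho^{-m}\norm{\hat a-a}$, plus a multiple
of $\norm{e}$, plus a term that vanishes with $\rho$. This is
Lemma~\ref{lem:ratio}, and it uses nothing about the family.
\item Read off $\norm{\hat a-a}$ for the four numerators $\Delta$, $f'$, $f''$
and $(f')^2$.
\end{enumerate}

\section{The Error Bounds}\label{sec:theorem}

As in the original theorem, the family $f_\theta$, including $N$, is fixed. For
every function $h$, Jensen's inequality gives $\norm{h}\le\norm{h^2}^{1/2}$.
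Making this replacement for $h=e$ and $h=e(\cdot+k)$ below, and taking $k=1,2$,
gives the four inequalities of \citet[Theorem~1]{MN}. Appendix~\ref{sec:scope}
shows that our conditions cover every case in which their constants are finite.

\begin{thm}\label{thm:main}
The following bounds hold for every $\rho>0$ and every $\hat G$. In each part,
$C_{G,\rho}$, $H_{G,\rho}$ and $D_{G,\rho}$ denote finite constants that do not
depend on $\hat G$, and $D_{G,\rho}\to0$ as $\rho\to0$.

\textup{(a)} If $f_\theta$ is $\mathrm{Poisson}(N\theta)$, $k\ge1$ is a fixed
integer and $\E\theta^{2k}<\infty$, then
\[
\norm{\hat\E_\rho(\theta^k\mid y)-\E(\theta^k\mid y)}
\le\frac{C_{G,\rho}}{N^k}\bigl(\norm{e}+\norm{e(\cdot+k)}\bigr)
+\frac{D_{G,\rho}}{N^k}.
\]

\textup{(b)} If $f_\theta$ is a continuous natural exponential family and
$f'/f\in L^2$, then
\[
\norm{\hat\E_\rho(\theta\mid y)-\E(\theta\mid y)}
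\le\frac1\rho\norm{e'}+H_{G,\rho}\norm{e}+D_{G,\rho}.
\]

\textup{(c)} If $f_\theta$ is a continuous natural exponential family and both
$f''/f$ and $(f'/f)^2$ are in $L^2$, then $f'$ is bounded and
\[
\norm{\widehat\Var_\rho(\theta\mid y)-\Var(\theta\mid y)}
\le C_{G,\hat G,\rho}\norm{\bigl((e')^2+(e'')^2\bigr)^{1/2}}
+H_{G,\rho}\norm{e}+D_{G,\rho},
\]
where
$C_{G,\hat G,\rho}=\rho^{-1}+\rho^{-2}\bigl(\|f'\|_\infty+\|\hat f'\|_\infty\bigr)$.
\end{thm}

\section{Results for Particular Families}\label{sec:examples}

\subsection{Poisson data}
Gamma and lognormal priors have all their moments, so part (a) applies for every
$k$. It also applies to priors with $2k$ but not $4k$ finite moments, for which
the original constant is infinite.

\subsection{Normal data}
Let $y=\theta+z$ with $z\sim\mathcal N(0,1)$ independent of $\theta$. Then
$f'/f=-\E(z\mid y)$ and $f''/f=\E(z^2-1\mid y)$. These have all their moments by
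Jensen's inequality, so parts (b) and (c) hold for every prior. The slope of any
mixture of these normal densities is at most $1/4$ in absolute value, so all the
constants can be taken free of $\hat G$.

\subsection{Gamma data}
This example shows why some condition is needed. Let $f_0(y)=y\exp(-y)$ on
$(0,\infty)$, and let $G=\hat G$ be the point mass at $0$, so that
$f=\hat f=f_0$. The regularized mean has absolute error
$|1/y-1|\,(1-f/\rho)_+$. Its square times $f$ behaves like $1/y$ near zero. The
error norm is therefore infinite for every $\rho$, although the marginal is
fitted exactly.

\section{Summary}

The error bounds for second order calibration are instances of one bound for a
ratio with a floor under its denominator. Below the floor, the denominator costs
at most the ratio itself. Above it, the slope of $x^{-m}$ controls the cost. The
particular family enters only through the numerator and a check of
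integrability.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Posterior Formulas}
We recall the classical derivations. In the Poisson model,
$(N\theta)^kf_\theta(y)=[y+k]_k\,f_\theta(y+k)$. Integrating against $G$ and
dividing by $f(y)$ gives \eqref{eq:poisson}.

In the continuous model, $L=f/f_0=\int\exp(\theta y-\psi(\theta))\,dG$ is finite
almost everywhere on $I$, and hence everywhere on $I$ by convexity. The posterior
moment generating function is $s\mapsto L(y+s)/L(y)$, which is finite near
$s=0$. So the posterior mean and variance are $(\log L)'$ and $(\log L)''$, which
is \eqref{eq:continuous}.

\subsection{Proof of Theorem \ref{thm:main}}
Given $w\in L^2$ and $\rho>0$, choose $M$ so large that
$\norm{w\one\{|w|>M\}}\le\rho$. Then
\begin{equation}\label{eq:truncate}
\norm{wh}\le M\norm{h}+\rho\qquad\text{for every $h$ with $|h|\le1$.}
\end{equation}

\begin{lem}\label{lem:ratio}
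Let $f$ be a bounded probability density, let $m\ge1$, and suppose
$a/f^m\in L^2$. There are finite $H_\rho$ and $D_\rho$, depending only on $f$,
$a$, $m$ and $\rho$, such that $D_\rho\to0$ as $\rho\to0$ and, for all measurable
$\hat a$ and $\hat f$,
\[
\norm{\frac{\hat a}{(\hat f\vee\rho)^m}-\frac{a}{f^m}}
\le\frac{\norm{\hat a-a}}{\rho^m}+H_\rho\|\hat f-f\|+D_\rho.
\]
\end{lem}

\begin{proof}
Put $q=\hat f\vee\rho$ and $g=q^{-m}-f^{-m}$. The error is $(\hat a-a)/q^m+ag$,
and the first term has norm at most $\rho^{-m}\norm{\hat a-a}$.

Where $f<\rho$, we have $q>f$, so $|ag|\le|a|/f^m$.

Where $f\ge\rho$, both $q$ and $f$ lie in $[\rho,\infty)$, and
$|q-f|\le|\hat f-f|$. On that interval $(\rho/x)^m$ takes values in $(0,1]$ and
has slope at most $m/\rho$ in absolute value. So $h=\rho^mg\one\{f\ge\rho\}$
satisfies $|h|\le1$ and $|h|\le(m/\rho)|\hat f-f|$. Applying \eqref{eq:truncate}
with $w=a/\rho^m$, which is in $L^2$ because $f$ is bounded, we get
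\[
\norm{ag}\le\frac{mM}{\rho}\|\hat f-f\|+\rho+\norm{\frac{a}{f^m}\one\{f<\rho\}}.
\]
Take $H_\rho=mM/\rho$, and let $D_\rho$ be the sum of the last two terms. It
tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first terms in \eqref{eq:poisson} and \eqref{eq:continuous} cancel from the
errors, so we apply Lemma~\ref{lem:ratio} to the ratios.

(a) Here $f\le1$ and $|e|\le1$. Since $\E(y^{2k}\mid\theta)$ is a polynomial of
degree $2k$ in $\theta$, both $[y]_k$ and $[y+k]_k$ are in $L^2$. So is
$\Delta/f=N^k\E(\theta^k\mid y)-[y]_k$, by Jensen's inequality. Apply the lemma
with $(a,m)=(\Delta,1)$. For the numerator,
$|\hat\Delta-\Delta|\le[y+k]_k\,(|e(y)|+|e(y+k)|)$, so \eqref{eq:truncate} with
$w=[y+k]_k/\rho$ gives a constant $M'$, free of $\hat G$, with
\[
\rho^{-1}\|\hat\Delta-\Delta\|\le M'\bigl(\norm{e}+\norm{e(\cdot+k)}\bigr)+2\rho.
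\]
Take $C_{G,\rho}=M'+H_\rho$ and $D_{G,\rho}=D_\rho+2\rho$, and divide by $N^k$.

(b) We have $\int_I|f'|=\E|f'/f|<\infty$, so $f$ is bounded. The claim is the
lemma with $(a,m)=(f',1)$.

(c) In the same way, $\int_I|f'|$ and $\int_I|f''|$ are finite, so $f$ and $f'$
are bounded. Add the bounds from the lemma for $(a,m)=(f'',1)$ and
$(a,m)=((f')^2,2)$. The numerator errors are $e''$ and $(\hat f'+f')e'$, so
together they contribute at most
\[
\rho^{-1}\norm{e''}+\rho^{-2}\bigl(\|f'\|_\infty+\|\hat f'\|_\infty\bigr)\norm{e'}
\le C_{G,\hat G,\rho}\norm{\bigl((e')^2+(e'')^2\bigr)^{1/2}}.\qedhere
\]
\end{proof}

\subsection{Comparison with the Original Conditions}\label{sec:scope}
The proof of Theorem~\ref{thm:main} is complete. Here we only check that its
conditions hold whenever the constants in Lemmas~1 and~2 of \citet{MN} are
finite.

Their Poisson constant includes $\norm{[y+k]_k^2}^{1/2}$. This is finite only if
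$\E\theta^{4k}<\infty$, which implies the condition in (a).

For the $k$th cumulant in a continuous family, their coefficient of the density
error is finite only if the regularized version of $(\log f)^{(k)}$ is in $L^2$.
Their regularization term is the distance from that version to $(\log f)^{(k)}$.
If both are finite, then $(\log f)^{(k)}\in L^2$. For $k=1$, this is the
condition in (b).

For $k=2$, it says that $u'\in L^2$, where $u=f'/f$. Their gradient bound also
needs $f'$ to be bounded. We use a computation familiar from work on Fisher
information \citep{McKean}:
\[
(fu^3)'=fu^4+3fu^2u'\ge\tfrac12fu^4-\tfrac92f(u')^2.
\]
If $\int fu^4$ diverged at the right end of $I$, then $fu^3=(f')^3/f^2$ would
tend to $+\infty$ there. So $f$ would be increasing near that end, and hence
bounded away from zero. But then $(f')^3/f^2$ would be bounded there, a
contradiction. Reflecting $y$ handles the left end. Thus $u^2\in L^2$ and
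$f''/f=u'+u^2\in L^2$, which are the conditions in (c).

\end{document}
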